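# Near-Optimal Gradient Tracking Methods for Non-convex Distributed Stochastic Optimization Problems with Decision-dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper seeks stationary points of a non-convex stochastic optimization problem over a network, where each agent's data are shifted by an unknown linear function of its decision. For their algorithm DSGTD-AG, Deng and Liu state that the squared gradient norm, averaged over $K$ iterations, is $\mathcal O(\ln K/K^{2/3})$. We propose DSGTD-GF, which combines gradient tracking with a gradient forecast, and prove the rate $\mathcal O(\ln^2K/K)$. It uses the same numbers of samples and messages per iteration, and more local computation. The rate holds under their assumptions alone if each agent may first probe $d+1$ possibly distant decisions, where $d$ is the dimension. It holds with exactly their sampling scheme under a weak continuity condition, whose constant enters only through its logarithm and which is automatic for nondegenerate Gaussian noise. For losses with Lipschitz gradients we give a polynomial-time version. We also prove that every algorithm has worst-case rate $\Omega(\ln K/K)$, so our dependence on $K$ is optimal up to one logarithm. Finally, we show that the rate stated for DSGTD-AG is incorrect: its worst-case rate is $\Omega(K^{-1/2})$ for every constant step size.

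**Key words.** Decision-dependent distributions, gradient tracking method, non-convex optimization, online aggregation, lower bounds.

## 1 Introduction

In strategic classification, pricing and related applications, the data an agent observes react to the decision it deploys [24]. When $n$ agents in a network must agree on one decision, this leads to the distributed stochastic optimization problem with decision-dependent distributions (distributed SO-DD)

$$\min_{x\in\mathbb R^d} f(x):=\sum_{i=1}^n f_i(x),\qquad f_i(x):=\mathbf E_{\xi\sim\mathcal D_i(x)}[\ell_i(x;\xi)].\tag{1}$$

Agent $i$ knows the continuously differentiable loss $\ell_i:\mathbb R^d\times\mathbb R^m\to\mathbb R$. It learns about $\mathcal D_i$ only by deploying decisions and drawing samples. Since $f$ may be non-convex, we follow [6] and measure progress by

$$\mathcal G_K:=\frac1{K+1}\sum_{k=0}^K\mathbf E\|\nabla f(\bar x_k)\|^2,\tag{2}$$

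where $\bar x_k$ is the average of the agents' iterates. If $\mathcal G_K\le\epsilon^2$, then a uniformly chosen $\bar x_k$ is $\epsilon$-stationary in mean square.

Much of the work on SO-DD concerns the performative stable solution [8, 24], which need not be stationary for $f$. To minimize $f$ itself, [19] assume a linear shift, estimate it by least squares, and optimize a model built from shifted samples. With $K$ samples they obtain excess risk of order $1/K$ under strong convexity. Without convexity, [17] obtain excess risk of order $K^{-1/2}$ for a global minimizer of a plug-in model, and [14] obtain regret of order $\sqrt K$, up to logarithms, for linear shifts on a bounded domain.

Stationary points of non-convex SO-DD have been studied under different assumptions from ours. [11] propose a gradient method for parametric distribution maps, whose sample complexity is of order $\epsilon^{-5}$ according to the comparison in [9]. With no model of the distribution map, the zeroth-order methods of [12, 18] and the trust-region method of [9] use order $\epsilon^{-6}$ samples. [18] reduce this to $\epsilon^{-9/2}$ when the Hessian is Lipschitz.

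In the multi-agent setting, [16] compute the performative stable solution of (1), and [21] learn linear shifts in games by an adaptive gradient method. The closest work to ours is that of Deng and Liu [6]. Their algorithm DSGTD-AG feeds the adaptive gradient of [21] into gradient tracking [7, 22, 25], and [6, Theorem 4] states that $\mathcal G_K=\mathcal O(\ln K/K^{2/3})$.

DSGTD-AG evaluates at most one gradient per sample. In the stochastic gradient oracle model, $K^{-1/2}$ is the best dimension-free rate [1], which suggests reusing old samples. Decision dependence is the obstacle, because an old sample must first be transported to the current decision with an estimated shift matrix. The estimation error is multiplied by the distance travelled, which is unbounded. Moreover, the assumptions of [6] give no bound on the gradient of the loss at a wrongly transported sample. Our contributions are as follows.

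- We propose a distributed stochastic gradient tracking descent method with gradient forecast, DSGTD-GF. Each candidate shift matrix predicts the gradient from transported samples, and the adaptive gradient scores these predictions online. The cumulative error is logarithmic in the number of candidates, although the true matrix is never identified to the precision that transport requires. Only second moments of the noise are used.

- We prove $\mathcal G_K=\mathcal O(\ln^2K/K)$ in the three settings of Table 1. Hence $\tilde{\mathcal O}(\epsilon^{-2})$ samples per agent and communication rounds give an $\epsilon$-stationary point. We need no convexity, bounded domain or bounded heterogeneity.

- We prove $\mathcal G_K=\Omega(\ln K/K)$ in the worst case for all algorithms. We also give a counterexample to [6, Theorem 4], on which DSGTD-AG has $\mathcal G_K=\Omega(K^{-1/2})$ for every constant step size.

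Table 1: Rates under the assumptions of [6, Theorem 4].

| Method | Further requirement | $\mathcal G_K$ |
|---|---|---|
| DSGTD-AG, as stated in [6] | none | $\mathcal O(\ln K/K^{2/3})$ |
| DSGTD-AG, Theorem 4 below | none | $\Omega(K^{-1/2})$ |
| DSGTD-GF, Corollary 1 (i) | $d+1$ initial probes | $\mathcal O(\ln^2K/K)$ |
| DSGTD-GF, Corollary 1 (ii) | weak continuity | $\mathcal O(\ln^2K/K)$ |
| DSGTD-GF, Theorem 2 | gradient Lipschitz in $\xi$ | $\mathcal O(\ln^2K/K)$ |
| Any algorithm, Theorem 3 | none | $\Omega(\ln K/K)$ |

Section 2 presents the assumptions and the algorithm. Section 3 proves the upper bounds, for fixed candidates in Subsection 3.1 and for a least-squares candidate in Subsection 3.2. Section 4 proves the lower bounds, Section 5 concludes, and Appendix A contains auxiliary lemmas.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The full gradient of the loss is $\nabla_{x,\xi}\ell_i\in\mathbb R^{d+m}$. For vectors $z_1,\dots,z_n$, the matrix with these rows is $\mathbf z$, their mean is $\bar z$, and $\bar{\mathbf z}:=\mathbf 1\bar z^\top$. The letter $C$ denotes an absolute constant, and $u\lesssim v$ means $u\le Cv$.

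## 2 Preliminaries and algorithms

The following three assumptions are in force throughout.

**Assumption 1.** [6] **[Networks and weight matrices]** The matrix $\mathbf W=[w_{ij}]$ is doubly stochastic, $w_{ij}=0$ unless $i=j$ or $i,j$ are neighbors, and $\rho:=\|\mathbf W-\frac1n\mathbf 1\mathbf 1^\top\|_2<1$.

**Assumption 2.** [6, 21] **[Objective function and gradient]** We have $f^*:=\inf f>-\infty$. There are $L,\delta,\sigma>0$ such that, for all $i$ and $x$, with $\xi\sim\mathcal D_i(x)$ and $G_i(x):=\mathbf E\nabla_{x,\xi}\ell_i(x;\xi)$:

(a) $\nabla f_i$ is $L$-Lipschitz;

(b) $\mathbf E\|\nabla_\xi\ell_i(x;\xi)\|\le\delta$;

(c) $\mathbf E\|\nabla_{x,\xi}\ell_i(x;\xi)-G_i(x)\|^2\le\sigma^2$.

**Assumption 3.** [6, 21] **[Distribution map]** $\mathcal D_i(x)$ is the law of $A_ix+\zeta_i$ with $\zeta_i\sim\mathcal P_i$. The matrix $A_i$ and the law $\mathcal P_i$ are unknown, and $\|A_i\|\le a$, $\mathbf E\|\zeta_i\|^2\le c_\zeta$ for some $a,c_\zeta>0$.

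These all follow from the hypotheses of [6, Theorem 4]. As in that theorem, the algorithm may use the constants. Continuity of $\nabla_{x,\xi}\ell_i$ and condition (c) make the second moment of the stochastic gradient locally bounded in $x$. We may therefore differentiate under the expectation:

$$\nabla f_i(x)=[\mathbf I_d,\ A_i^\top]\,G_i(x).\tag{3}$$

Fix a horizon $K\ge4$ and put

$$V:=\sigma^2(1+a^2)+4a^2\delta^2,\quad R:=\frac{K\sqrt V}{L},\quad r:=\lceil2\log_2K\rceil,\quad \gamma:=\frac{(1-\rho)^2}{10(r+1)L},\quad\eta:=\frac1{20000V}.\tag{4}$$

### 2.1 DSGTD-GF

---

**Algorithm 1** DSGTD with Gradient Forecast (DSGTD-GF)

**Require:** $x_{i,0}=0$, $\hat A_{i,0}=0$ and $y_{i,-1}=g_{i,-1}=0$ for all $i$.

**For** $k=0,\dots,K$, each agent $i$ performs the following steps.

1. **Sample update:** draw $u_{i,k}\sim\mathcal N(0,\mathbf I_d)$, $\xi_{i,k}\sim\mathcal D_i(x_{i,k})$ and $q_{i,k}\sim\mathcal D_i(x_{i,k}+u_{i,k})$.
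2. **Adaptive gradient:** $v_{i,k}=[\mathbf I_d,\ \hat A_{i,k}^\top]\nabla_{x,\xi}\ell_i(x_{i,k};\xi_{i,k})$.
3. **Distribution map update:** let $\hat A_{i,k+1}$ be the projection onto $\{B:\|B\|\le a\}$ of
$$\hat A_{i,k}+\tfrac{2}{k+12d}\big(q_{i,k}-\xi_{i,k}-\hat A_{i,k}u_{i,k}\big)u_{i,k}^\top.$$
4. **Gradient forecast:** compute $g_{i,k}$ by Algorithm 2.
5. **Gradient tracking update:** $y_{i,k}=\sum_jw_{ij}y_{j,k-1}+g_{i,k}-g_{i,k-1}$.
6. **Decision update:** $x_{i,k+1}=\sum_jw_{ij}(x_{j,k}-\gamma y_{j,k})$.

---

Steps 1–3 come from [6, 21], apart from the projection and a numerical constant. Taking $g_{i,k}=v_{i,k}$ gives the recursion of DSGTD-AG. In compact form,

$$\mathbf y_k=\mathbf W\mathbf y_{k-1}+\mathbf g_k-\mathbf g_{k-1},\qquad\mathbf x_{k+1}=\mathbf W(\mathbf x_k-\gamma\mathbf y_k),\tag{5}$$

so that $\bar y_k=\bar g_k$ and $\bar x_{k+1}=\bar x_k-\gamma\bar y_k$.

Let $\mathcal F_k$ be generated by everything drawn by all agents before iteration $k$. For each agent, $u_{i,k}$ and the noise terms of $\xi_{i,k}$ and $q_{i,k}$ are mutually independent and independent of $\mathcal F_k$.

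### 2.2 The gradient forecast

When a single agent is considered we drop the index $i$, and write $\theta_k:=\nabla f_i(x_{i,k})$ and $\zeta_k:=\xi_k-Ax_k$.

We use the median of [13, 23]. In a finite list of points, the *radius* of a point is the radius of the smallest closed ball centered at it that contains more than half of the list. Then $\operatorname{med}$ denotes the first point of smallest radius.

Define a grid and a number of blocks by

$$\mathcal Z:=\tfrac{R}{dK^2}\{-dK^2,\dots,dK^2\}^d,\qquad M:=\lceil\log_2(K|\mathcal Z|)\rceil,$$

so that $r\le M\lesssim d\ln(dK)$. Let $z_k$ be a point of $\mathcal Z$ nearest to $x_k$. If $\|x_k\|\le R$, then $\|z_k-x_k\|\le R/K^2$ and $\|z_k\|\le2R$.

Transporting the $t$-th sample to $z$ with a matrix $B$ gives the gradient

$$Y_t(B,z):=\nabla_{x,\xi}\ell\big(z;\xi_t+B(z-x_t)\big)=\nabla_{x,\xi}\ell\big(z;Az+\zeta_t+(B-A)(z-x_t)\big).\tag{6}$$

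For $k\ge M$, put $b:=\lfloor k/M\rfloor\ge k/(2M)$ and split $\{0,\dots,Mb-1\}$ into $M$ consecutive blocks of length $b$. Let $\hat G_k(B,z)$ be the $\operatorname{med}$ of the $M$ block means of $Y_t(B,z)$.

Iteration $k$ is *regular* for the agent if

$$k\ge M,\qquad\max_{t\le k}\|x_t\|\le R,\qquad L\max_{k-r\le t<k}\|x_k-x_t\|\le\sqrt V.\tag{7}$$

---

**Algorithm 2** Gradient forecast of one agent at iteration $k$

**Require:** $\mathcal F_k$-measurable candidates $B_{k,1},\dots,B_{k,N}\in\mathbb R^{m\times d}$ and weights $\pi_{k,l}$, where $\pi_{0,l}=1/N$.

If $k$ is not regular, set $g_k=v_k$ and keep the weights. Otherwise perform the following steps.

1. **Center:** $c_k=\operatorname{med}(v_{k-r},\dots,v_{k-1})$.
2. **Predictions:** let $p_{k,l}$ be the projection of $[\mathbf I_d,\ \hat A_k^\top]\hat G_k(B_{k,l},z_k)$ onto the ball with center $c_k$ and radius $15\sqrt V$.
3. **Forecast:** $g_k=\sum_l\pi_{k,l}p_{k,l}\big/\sum_l\pi_{k,l}$.
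4. **Weight update:** with $\Delta_{k,l}=p_{k,l}-g_k$ and $U_{k,l}=\eta\langle v_k-g_k,\Delta_{k,l}\rangle$, set
$$\pi_{k+1,l}=\pi_{k,l}\chi_{k,l},\qquad\chi_{k,l}:=1+U_{k,l}+U_{k,l}^2-\tfrac\eta{20}\|\Delta_{k,l}\|^2.$$

---

The weights stay positive, since $1+U+U^2\ge3/4$ and $\frac\eta{20}\|\Delta_{k,l}\|^2<1/400$. Iteration $k$ uses at most $Nk+1$ gradient evaluations. The forecast needs no additional samples or messages.

Several ingredients are borrowed. Transport by an estimated shift appears in [14, 19], and median-of-means gradients with a covering argument appear in [5]. The weight update adapts second-order aggregation rules [4, 26] with Catoni's device [3] for heavy tails; see [2, 20] for aggregation with heavy-tailed outcomes. Reducing a decision problem to online regression is in the spirit of [10].

## 3 Convergence of DSGTD-GF

Let $F_0:=f(0)-f^*$ and $\Phi_0:=\sum_i\|\nabla f_i(0)\|^2$, and define

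$$S_i:=\sum_{k=0}^{K-1}\|x_{i,k+1}-x_{i,k}\|^2,\qquad\mathcal C_K:=\frac1{K+1}\sum_{k=0}^K\mathbf E\|\mathbf x_k-\bar{\mathbf x}_k\|^2,$$

$$\mathcal E_K:=Vd\ln(dK)\ln K+\delta^2d(a^2+c_\zeta)\ln K,\qquad\Psi_K:=\frac{LF_0\ln K}{(1-\rho)^2}+\Phi_0+n\mathcal E_K.$$

Sums over $k$ run from $0$ to $K$ unless indicated otherwise. By (3) and Assumption 2, the bias $\beta_k:=\mathbf E[v_k|\mathcal F_k]-\theta_k$ and the error of the adaptive gradient satisfy

$$\|\beta_k\|\le\delta\|\hat A_k-A\|\le2a\delta,\qquad\mathbf E[\|v_k-\theta_k\|^2|\mathcal F_k]\le V.\tag{8}$$

Since $\|g_k\|\le\max_{t\le k}\|v_t\|+15\sqrt V$, induction shows that all iterates are square integrable.

The analysis rests on two lemmas. The first is a small-gain argument of the type used in [22]. It allows biased gradient errors that grow with the movement of the iterates.

**Lemma 1.** *Let $\hat L\ge L$, $E_0\ge0$ and $0<\gamma\le(1-\rho)^2/(10\hat L)$. Suppose that*

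$$\sum_k\sum_i\mathbf E\|g_{i,k}-\nabla f_i(x_{i,k})\|^2\le E_0+\hat L^2\sum_i\mathbf ES_i.$$

*Then, with $\Gamma:=2F_0/\gamma+\Phi_0+3E_0$, we have $(K+1)\mathcal G_K\le n\Gamma$ and $(K+1)\hat L^2\mathcal C_K\le\Gamma$.*

*Proof.* Let $\tilde{\mathbf x}_k:=\mathbf x_k-\bar{\mathbf x}_k$ and $\tilde{\mathbf y}_k:=\mathbf y_k-\bar{\mathbf y}_k$, and let $\mathbf e_k$ have rows $g_{i,k}-\nabla f_i(x_{i,k})$. Put

$$X:=\hat L^2\sum_k\mathbf E\|\tilde{\mathbf x}_k\|^2,\quad Z:=\hat L^2\sum_i\mathbf ES_i,\quad Y:=n\sum_k\mathbf E\|\bar y_k\|^2,\quad P:=\Phi_0+3E_0.$$

By (5),

$$\|\tilde{\mathbf x}_{k+1}\|\le\rho\|\tilde{\mathbf x}_k\|+\gamma\|\tilde{\mathbf y}_k\|,\qquad\|\tilde{\mathbf y}_k\|\le\rho\|\tilde{\mathbf y}_{k-1}\|+\|\mathbf g_k-\mathbf g_{k-1}\|,$$

with $\tilde{\mathbf x}_0=\tilde{\mathbf y}_{-1}=0$. Also $\|\mathbf g_0\|^2\le2\Phi_0+2\|\mathbf e_0\|^2$ and, for $k\ge1$,

$$\|\mathbf g_k-\mathbf g_{k-1}\|^2\le3L^2\|\mathbf x_k-\mathbf x_{k-1}\|^2+3\|\mathbf e_k\|^2+3\|\mathbf e_{k-1}\|^2.$$

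Convolution with $(\rho^k)_{k\ge0}$ has norm at most $1/(1-\rho)$ on square-summable sequences. Applying this twice gives

$$X\le\frac{\gamma^2\hat L^2}{(1-\rho)^4}\big(2\Phi_0+6(E_0+Z)+3Z\big)\le\frac{2P+9Z}{100}.$$

The identity $\|\mathbf x_{k+1}-\mathbf x_k\|^2=n\gamma^2\|\bar y_k\|^2+\|\tilde{\mathbf x}_{k+1}-\tilde{\mathbf x}_k\|^2$ gives $Z\le Y/100+4X$. Solving these two inequalities,

$$Z\le\frac{Y+8P}{64},\qquad X\le\frac P{32}+\frac Y{640}.\tag{9}$$

The function $F:=f/n$ is $L$-smooth and $\gamma L\le1/2$. Hence

$$F(\bar x_{k+1})\le F(\bar x_k)-\frac\gamma2\|\nabla F(\bar x_k)\|^2-\frac\gamma4\|\bar y_k\|^2+\frac\gamma2\|\nabla F(\bar x_k)-\bar y_k\|^2.$$

Because $\bar y_k=\bar g_k$, we have $n\|\nabla F(\bar x_k)-\bar y_k\|^2\le2\|\mathbf e_k\|^2+2L^2\|\tilde{\mathbf x}_k\|^2$. Multiplying the descent inequality by $2n/\gamma$ and summing,

$$\frac{K+1}n\mathcal G_K+\frac Y2\le\frac{2F_0}\gamma+2E_0+2Z+2X.$$

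By (9), $2Z+2X\le Y/4+P/3$. Therefore $\frac{K+1}n\mathcal G_K+Y/4\le\Gamma$, and (9) then gives $X\le\Gamma$. $\square$

The second lemma compares the forecast with any one candidate. Define the transport error of candidate $l$ by

$$\mathcal T_l:=\sum_k\mathbf E\Big[\mathbb 1\{k\text{ regular}\}\min\big\{V,\ (1+a^2)\|\hat G_k(B_{k,l},z_k)-G(z_k)\|^2\big\}\Big].$$

**Lemma 2.** *For every agent $i$ and every $l\le N$,*

$$\sum_k\mathbf E\|g_k-\theta_k\|^2\le(r+1)^2L^2\,\mathbf ES_i+C\big(\mathcal E_K+V\ln N+\mathcal T_l\big).$$

*Proof.* **Part (i): irregular iterations.** Regularity of iteration $k$ is $\mathcal F_k$-measurable. By (8), the irregular iterations contribute at most $V$ times their expected number. The Cauchy–Schwarz inequality gives

$$\max_{t\le K}\|x_t\|^2\le KS_i,\qquad\sum_{k=r}^K\max_{k-r\le t<k}\|x_k-x_t\|^2\le r^2S_i.$$

Counting the violations of the three conditions in (7) in turn,

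$$V\cdot\#\{\text{irregular }k\}\le VM+VK\frac{KS_i}{R^2}+r^2L^2S_i=VM+(r^2+1)L^2S_i.\tag{10}$$

**Part (ii): accuracy of the center.** For $k\ge r$, let $s_k$ be the $(\lfloor r/2\rfloor+1)$-th smallest of the numbers $\|v_t-\theta_t\|$, $k-r\le t<k$. By (8), Markov's inequality and Lemma 3 (ii),

$$\mathbf P(s_k>4y\sqrt V)\le2^r(16y^2)^{-r/2}=(2y)^{-r}\qquad(y\ge1).$$

Since $r\ge4$ and $2^r\ge K^2$, integrating this tail gives

$$\mathbf P(s_k>4\sqrt V)\le K^{-2},\qquad\mathbf E\big[s_k^2\,\mathbb 1\{s_k>4\sqrt V\}\big]\le32VK^{-2}.$$

At a regular iteration, $\|\theta_t-\theta_k\|\le\sqrt V$ for $k-r\le t<k$. Lemma 3 (i) then gives $\|c_k-\theta_k\|\le3s_k+3\sqrt V$.

Say that a regular iteration *fails* if $s_k>4\sqrt V$. If it fails, then $\|g_k-\theta_k\|\le18\sqrt V+3s_k\le8s_k$. If it does not fail, then $\theta_k$, $g_k$ and all $p_{k,l}$ lie in the ball of Step 2, so they are within $30\sqrt V$ of each other.

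Let $T$ be the first failing iteration, with $T=K+1$ if there is none. It is a stopping time and $\mathbf P(T\le K)\le1/K$. Hence the regular iterations $k\ge T$ contribute at most

$$(K+1)\big(900V/K+64\cdot32V/K^2\big)\lesssim V.\tag{11}$$

**Part (iii): regular iterations before $T$.** Let $I_k$ be the indicator that $k$ is regular and $k<T$. It is $\mathcal F_k$-measurable. On $\{I_k=1\}$, the vectors $g_k$ and $\Delta_{k,l}$ are also $\mathcal F_k$-measurable, and $\mathbf E[\|v_k-g_k\|^2|\mathcal F_k]\le(31\sqrt V)^2$. Thus, for every $l$,

$$\mathbf E[U_{k,l}^2|\mathcal F_k]\le961V\eta^2\|\Delta_{k,l}\|^2\le\tfrac\eta{20}\|\Delta_{k,l}\|^2.\tag{12}$$

Step 3 gives $\sum_l\pi_{k,l}U_{k,l}=0$. Together with (12), this shows that $\sum_l\pi_{k\wedge T,l}$ is a positive supermartingale starting at $1$. By Jensen's inequality $\mathbf E\ln\pi_{T,l}\le0$, that is,

$$\sum_k\mathbf E[I_k\ln\chi_{k,l}]\le\ln N.\tag{13}$$

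We now bound the left side from below, omitting the subscripts $k,l$. Since $(1+U+U^2)(1-U+U^2)\ge1$,

$$\ln(1+U+U^2)\ge-\ln(1-U+U^2)\ge U-U^2\qquad\text{for all }U\in\mathbb R.$$

Using $1+U+U^2\ge3/4$ and $\ln(1-y)\ge-3y/2$ on $[0,1/3]$, we obtain $\ln\chi\ge U-U^2-\frac\eta{10}\|\Delta\|^2$.

Write $e:=\theta-g$ and $\varepsilon:=p-\theta$, so that $\Delta=e+\varepsilon$. Young's inequality gives

$$\langle e+\beta,e+\varepsilon\rangle\ge\tfrac34\|e\|^2-\|\beta+\varepsilon\|^2+\langle\beta,\varepsilon\rangle\ge\tfrac34\|e\|^2-\tfrac32\big(\|\beta\|^2+\|\varepsilon\|^2\big).$$

On $\{I_k=1\}$ it follows from (12) that

$$\mathbf E[\ln\chi|\mathcal F_k]\ge\eta\langle e+\beta,e+\varepsilon\rangle-\tfrac{3\eta}{20}\|e+\varepsilon\|^2\ge\tfrac{9\eta}{20}\big(\|e\|^2-4\|\beta\|^2-4\|\varepsilon\|^2\big).$$

Substituting into (13),

$$\sum_k\mathbf E\big[I_k\|g_k-\theta_k\|^2\big]\le\frac{20\ln N}{9\eta}+4\sum_k\mathbf E\big[I_k(\|\beta_k\|^2+\|p_{k,l}-\theta_k\|^2)\big].\tag{14}$$

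On $\{I_k=1\}$, the projection in Step 2 does not increase the distance to $\theta_k$. By (3), with $\hat G:=\hat G_k(B_{k,l},z_k)$, the error before projection is

$$[\mathbf I_d,\hat A_k^\top]\big(\hat G-G(z_k)\big)+[0,(\hat A_k-A)^\top]G(z_k)+\big(\nabla f_i(z_k)-\nabla f_i(x_k)\big).$$

Since also $\|p_{k,l}-\theta_k\|\le30\sqrt V$,

$$\|p_{k,l}-\theta_k\|^2\lesssim\min\big\{V,(1+a^2)\|\hat G-G(z_k)\|^2\big\}+\delta^2\|\hat A_k-A\|^2+V/K^2.$$

By (8) and Lemma 4, the right side of (14) is therefore $\lesssim V\ln N+\mathcal T_l+\mathcal E_K$. Adding (10) and (11), and using $VM\lesssim\mathcal E_K$, proves the claim. $\square$

Suppose that every agent has a candidate with $\mathcal T_l\le\tau$. Lemma 2 and Lemma 1, applied with $\hat L=(r+1)L$, then give

$$\mathcal G_K+nL^2\mathcal C_K\lesssim\frac nK\big(\Psi_K+nV\ln N+n\tau\big).\tag{15}$$

It remains to exhibit a candidate with small transport error.

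### 3.1 DSGTD-GF with fixed candidates

We measure the effect of a small shift on the *law* of the stochastic gradient by

$$\omega_i(R',t):=\sup\Big|\mathbf E_{\xi\sim\mathcal D_i(x)}\big[\varphi(\nabla_{x,\xi}\ell_i(x;\xi+h))-\varphi(\nabla_{x,\xi}\ell_i(x;\xi))\big]\Big|.$$

The supremum is over $\|x\|\le R'$, $\|h\|\le t$ and all $(1/\sigma)$-Lipschitz functions $\varphi:\mathbb R^{d+m}\to[0,1]$. Call $\nu>0$ an *admissible resolution* if

$$\omega_i(2R,3R\nu)\le\frac1{32K}\qquad\text{for all }i.\tag{16}$$

An admissible resolution always exists, and choosing one does not require $A_i$ or $\mathcal P_i$. Indeed, by uniform continuity on compact sets there is $\nu>0$ such that

$$\|\nabla_{x,\xi}\ell_i(x;\xi+h)-\nabla_{x,\xi}\ell_i(x;\xi)\|\le\frac\sigma{64K}$$

whenever $\|x\|\le2R$, $\|\xi\|\le2aR+8\sqrt{c_\zeta K}$ and $\|h\|\le3R\nu$. Since $\mathbf P(\|\zeta_i\|>8\sqrt{c_\zeta K})\le1/(64K)$, this implies (16).

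**Theorem 1.** *Let Assumptions 1–3 hold and let $\nu$ be admissible. Suppose that each agent uses $\mathcal F_0$-measurable candidates $B_{k,l}=B_l$, $l\le N$, and that $\mathbf P(\|B_l-A\|>\nu)\le1/K$ for some fixed $l$, which may depend on the agent. Then*

$$\mathcal G_K+nL^2\mathcal C_K\lesssim\frac nK\left[\frac{LF_0\ln K}{(1-\rho)^2}+\Phi_0+n\Big(Vd\ln(dK)\ln K+\delta^2d(a^2+c_\zeta)\ln K+V\ln N\Big)\right].$$

*Proof.* By (15), it suffices to show $\mathcal T_l\lesssim VM\ln K$. Write $B:=B_l$. The event $\{\|B-A\|>\nu\}$ contributes at most $V(K+1)/K$ to $\mathcal T_l$. We condition on $\mathcal F_0$ and work on the complement of this event.

Fix $M\le k\le K$ and $z\in\mathcal Z$ with $\|z\|\le2R$. Put

$$h_t:=(B-A)(z-x_t)\,\mathbb 1\{\|x_t\|\le R\},\qquad\tilde Y_t:=\nabla_{x,\xi}\ell(z;Az+\zeta_t+h_t).$$

Then $h_t$ is $\mathcal F_t$-measurable and $\|h_t\|\le3R\nu$. If $k$ is regular, (6) gives $\tilde Y_t=Y_t(B,z)$ for all $t<k$.

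The $\tilde Y_t$ are dependent and need not have finite moments. We compare them with independent vectors by Lindeberg's replacement method. Let $Y_t^*$ be independent copies of $\nabla_{x,\xi}\ell(z;Az+\zeta)$, $\zeta\sim\mathcal P$, that are independent of the algorithm. For a block $\{t_0,\dots,t_0+b-1\}$ and $t_0\le j\le t_0+b$, define

$$\Sigma_j:=\sum_{t=t_0}^{j-1}\tilde Y_t+\sum_{t=j}^{t_0+b-1}Y_t^*,\qquad\varphi(y):=\min\Big\{1,\Big(\frac{\|y-bG(z)\|}\sigma-6\sqrt b\Big)_+\Big\}.$$

The sums $\Sigma_{j+1}$ and $\Sigma_j$ differ only in the term with index $j$. Condition on $\mathcal F_j$ and $(Y^*_t)_{t>j}$. This fixes $h_j$ and the other terms, and leaves the laws of $\zeta_j$ and $Y_j^*$ unchanged. Every translate of $\varphi$ is a test function in the definition of $\omega_i$. Hence (16) gives

$$\big|\mathbf E[\varphi(\Sigma_{j+1})-\varphi(\Sigma_j)\,|\,\mathcal F_{t_0}]\big|\le\frac1{32K}.$$

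Chebyshev's inequality gives $\mathbf E[\varphi(\Sigma_{t_0})|\mathcal F_{t_0}]\le1/36$. Summing over the $b\le K$ replacements,

$$\mathbf P\Big(\Big\|\frac{\Sigma_{t_0+b}}b-G(z)\Big\|>\frac{7\sigma}{\sqrt b}\,\Big|\,\mathcal F_{t_0}\Big)\le\mathbf E[\varphi(\Sigma_{t_0+b})|\mathcal F_{t_0}]\le\frac1{36}+\frac1{32}<\frac1{16}.$$

By Lemma 3 (ii), this deviation occurs in at least $M/2$ blocks with probability at most $2^M16^{-M/2}=2^{-M}$. A union bound over $z$ leaves an exceptional event of probability at most $|\mathcal Z|2^{-M}\le1/K$. Outside this event, if $k$ is regular, Lemma 3 (i) gives

$$\|\hat G_k(B,z_k)-G(z_k)\|^2\le\frac{441\sigma^2}b\le\frac{882\sigma^2M}k.$$

The $k$-th term of $\mathcal T_l$ is thus at most $882VM/k+V/K$. Summing over $k$ gives the claim. $\square$

The next condition is used only to bound the number of candidates.

**Assumption 4. [Weak continuity]** There are $\Lambda\ge1$ and $\alpha\in(0,1]$ such that $\omega_i(R',t)\le\Lambda(1+R')t^\alpha$ for all $i$ and all $R',t>0$.

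By Lemma 5, Assumption 4 holds for *any* noise law in Assumption 3 if the gradient of the loss is locally Hölder in $\xi$ with a polynomially growing constant. It also holds for *any* loss if the noise is a nondegenerate Gaussian.

**Corollary 1.** *Let Assumptions 1–3 hold and let $\nu$ be admissible.*

*(i) Put $\kappa:=\sqrt{2dKc_\zeta}/\nu$. Before iteration $0$, let each agent draw $\xi^{(0)}\sim\mathcal D(0)$ and, independently, $\xi^{(j)}\sim\mathcal D(\kappa\mathrm e_j)$ for each coordinate vector $\mathrm e_j$. Let its only candidate have columns $(\xi^{(j)}-\xi^{(0)})/\kappa$. Then*

$$\mathcal G_K+nL^2\mathcal C_K\lesssim\frac{n\Psi_K}K=\mathcal O\Big(\frac{\ln^2K}K\Big).$$

*(ii) Without preliminary samples, let the candidates form a smallest $\nu$-net of $\{B:\|B\|\le a\}$. Then Theorem 1 holds with $\ln N\le md\ln(1+2a/\nu)$. Under Assumption 4, $\nu$ can be chosen so that*

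$$\mathcal G_K+nL^2\mathcal C_K\lesssim\frac nK\Big[\Psi_K+\frac{nVmd}\alpha\ln\big(K\Lambda(1+a)(1+R)\big)\Big]=\mathcal O\Big(\frac{\ln^2K}K\Big).$$

*Proof.* **Part (i).** The candidate satisfies $\mathbf E\|B-A\|^2\le2dc_\zeta/\kappa^2=\nu^2/K$. Apply Markov's inequality and Theorem 1 with $N=1$.

**Part (ii).** Some point of the net is within $\nu$ of $A$, and the volume bound gives $N\le(1+2a/\nu)^{md}$. Under Assumption 4, the resolution $\nu=(3R)^{-1}(32K\Lambda(1+2R))^{-1/\alpha}$ satisfies (16). $\square$

Part (i) needs no hypothesis beyond those of [6, Theorem 4], but its probes may lie very far from the iterates. Part (ii) samples exactly as DSGTD-AG does. It depends on $\Lambda$ only through $\ln\Lambda$, so the rate is unchanged even if $\Lambda$ is a fixed power of $K$. In both parts, $\rho$ appears only in the noise-free term $LF_0\ln K/(1-\rho)^2$.

### 3.2 DSGTD-GF with a least-squares candidate

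The net in Corollary 1 (ii) has size exponential in $md$. Under the following condition, one candidate suffices and no probes are needed.

**Assumption 5. [Lipschitz gradient in the data]** There is $\Lambda>0$ such that $\nabla_{x,\xi}\ell_i(x;\cdot)$ is $\Lambda$-Lipschitz for all $i$ and $x$.

Each agent regresses its samples on its own past decisions. Put

$$\psi_t:=\begin{bmatrix}Kx_t/R\\1\end{bmatrix},\qquad H_k:=\mathbf I_{d+1}+\sum_{t<k}\psi_t\psi_t^\top,\qquad\Theta_k:=\Big(\sum_{t<k}\xi_t\psi_t^\top\Big)H_k^{-1}.$$

Let $B_k$ be $K/R$ times the first $d$ columns of $\Theta_k$. This estimate becomes more accurate in the directions in which the agent has travelled far, which is what transport requires.

**Theorem 2.** *Let Assumptions 1–3 and 5 hold, and take $N=1$ and $B_{k,1}=B_k$. Then, with $\bar Q:=a^2V/L^2+dc_\zeta\ln K$,*

$$\mathcal G_K+nL^2\mathcal C_K\lesssim\frac nK\Big[\Psi_K+n(1+a^2)\Lambda^2\bar Q\ln K\Big]=\mathcal O\Big(\frac{\ln^2K}K\Big).$$

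*Proof.* We first bound the regression error by the recursion of [15]. Put $\Theta:=[(R/K)A,\ \mathbf E\zeta]$, $D_k:=\Theta_k-\Theta$ and $\lambda_k:=\psi_k^\top H_k^{-1}\psi_k$, and let

$$Q_k:=\operatorname{tr}(D_kH_kD_k^\top)=\|D_k\|^2+\sum_{t<k}\|D_k\psi_t\|^2.$$

Then $Q_0\le a^2V/L^2+c_\zeta$ and $D_{k+1}H_{k+1}=D_kH_k+(\zeta_k-\mathbf E\zeta)\psi_k^\top$. The Sherman–Morrison formula gives

$$\mathbf E[Q_{k+1}|\mathcal F_k]\le Q_k-\frac{\|D_k\psi_k\|^2}{1+\lambda_k}+c_\zeta\frac{\lambda_k}{1+\lambda_k}.$$

Let $T'$ be the first $k\le K$ with $\|x_k\|>R$, and $T'=K+1$ if there is none. Every regular $k$ satisfies $k<T'$. Since $\|\psi_k\|^2\le K^2+1$ for $k<T'$,

$$\sum_{k<T'}\frac{\lambda_k}{1+\lambda_k}\le\sum_{k<T'}\ln(1+\lambda_k)=\ln\det H_{T'}\lesssim d\ln K.\tag{17}$$

Summing the stopped recursion yields

$$\max_k\mathbf E\big[\mathbb 1\{k<T'\}Q_k\big]\lesssim\bar Q,\qquad\mathbf E\sum_{k<T'}\frac{\|D_k\psi_k\|^2}{1+\lambda_k}\lesssim\bar Q.\tag{18}$$

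We next bound the transport error. Fix $M\le k\le K$. For fixed $z$, the vectors $Y_t(A,z)$ are independent and identically distributed, with mean $G(z)$ and variance at most $\sigma^2$. Each of their block means deviates from $G(z)$ by more than $16\sigma/\sqrt b$ with probability at most $1/256$. By Lemma 3 (ii) and a union bound, with probability at least $1-1/K$, fewer than $M/4$ blocks deviate in this way for every $z\in\mathcal Z$.

Suppose that this event holds and that $k$ is regular. We have $(B_k-A)(x_k-x_t)=D_k(\psi_k-\psi_t)$ and $\|(B_k-A)(z_k-x_k)\|\le\|D_k\|/K$. Therefore

$$\varrho_k^2:=\frac1k\sum_{t<k}\|(B_k-A)(z_k-x_t)\|^2\le3\|D_k\psi_k\|^2+\frac{6Q_k}k.$$

Replacing $Y_t(A,z_k)$ by $Y_t(B_k,z_k)$ moves the block means. By (6) and Assumption 5, the squared displacements sum to at most $\Lambda^2k\varrho_k^2/b\le2M\Lambda^2\varrho_k^2$. So fewer than $M/4$ block means move by more than $3\Lambda\varrho_k$. More than half of the new block means are then within $16\sigma/\sqrt b+3\Lambda\varrho_k$ of $G(z_k)$, and Lemma 3 (i) gives

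$$\|\hat G_k(B_k,z_k)-G(z_k)\|^2\lesssim\frac{\sigma^2M}k+\Lambda^2\frac{Q_k}k+\Lambda^2\|D_k\psi_k\|^2.$$

Finally, a minimum is at most any convex combination, so

$$\min\big\{V,(1+a^2)\Lambda^2\|D_k\psi_k\|^2\big\}\le V\frac{\lambda_k}{1+\lambda_k}+(1+a^2)\Lambda^2\frac{\|D_k\psi_k\|^2}{1+\lambda_k}.$$

The exceptional event costs at most $V/K$ for each $k$. Summing over $k$ with (17) and (18) gives $\mathcal T_1\lesssim VM\ln K+(1+a^2)\Lambda^2\bar Q\ln K$. The result follows from (15). $\square$

In Theorem 2 and Corollary 1 (i), each agent evaluates $\mathcal O(K^2)$ gradients in total. Reaching $\mathcal G_K\le\epsilon^2$ thus takes $\tilde{\mathcal O}(\epsilon^{-2})$ samples and communication rounds, and $\tilde{\mathcal O}(\epsilon^{-4})$ gradient evaluations. By Theorem 4 below, DSGTD-AG needs $\Omega(\epsilon^{-4})$ of all three in the worst case.

## 4 Lower bounds

In this section $d=m=1$ and $A_i=0$. For $\mu\in[-1,1]$, let $\mathcal P^\mu$ put mass $(1\pm\mu)/2$ at $\pm\pi/2$. All agents draw independently from this law.

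**Theorem 3.** *Let $\ell_i(x;\xi)=x^2/2-\sin x\sin\xi$. Assumptions 2–5 hold with constants independent of $\mu$, and $F_0,\Phi_0\le n$. Consider any algorithm, possibly randomized and centralized, whose $k$-th point $\bar x_k$ uses at most $2n(k+2)$ samples. Then for every $K$ there is $\mu\in[-1,1]$ such that*

$$\mathcal G_K\ge\frac{n}{20(K+1)}\ln\frac{K+4}3.$$

*Proof.* Here $f_i'(x)=x-\mu\cos x$, and $\nabla_\xi\ell_i$ vanishes on the support of $\mathcal P^\mu$. The assumptions hold with $L=2$, $\sigma=\Lambda=\alpha=1$, $c_\zeta=\pi^2/4$ and any $a,\delta>0$. Also $f_i(0)=0$, $f_i\ge-1$ and $|f_i'(0)|\le1$.

Define $\hat\mu(x):=x/\cos x$ for $|x|\le1$ and $\hat\mu(x):=0$ otherwise. For $|x|\le1$ we have $\cos x>2/5$. For $|x|>1$ we have $|x|-|\cos x|\ge1-\cos1>2/5$. In both cases,

$$|f'(x)|\ge\tfrac25\,n\,|\hat\mu(x)-\mu|.$$

Let $\mu$ be uniform on $[-1,1]$. The law of a sample does not depend on the deployed decision. Among $J$ samples, the number $j$ of positive ones is uniform on $\{0,\dots,J\}$, and the posterior law of $(1+\mu)/2$ is $\mathrm{Beta}(j+1,J-j+1)$. Hence every estimator of $\mu$ has mean squared error at least

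$$\frac4{J+1}\sum_{j=0}^J\frac{(j+1)(J-j+1)}{(J+2)^2(J+3)}=\frac2{3(J+2)}.$$

Apply this to $\hat\mu(\bar x_k)$ with $J=2n(k+2)$. Averaged over $\mu$, it gives $\mathbf E|f'(\bar x_k)|^2\ge4n/(75(k+3))$. Summing over $k$ and using $\sum_k1/(k+3)\ge\ln((K+4)/3)$ proves the claim. $\square$

The sample budget in Theorem 3 covers all three versions of DSGTD-GF. Their dependence on $K$ is therefore optimal up to a factor $\ln K$.

**Theorem 4.** *Let $\ell_i(x;\xi)=x^2/2-x\sin\xi$, $\mu=0$ and $x_{i,0}=1$. Assumptions 2–4 hold, and for every constant step size $\gamma>0$, DSGTD-AG satisfies*

$$\mathcal G_K\ge n^2\max\Big\{\min\Big\{\frac12,\frac1{8\gamma(K+1)}\Big\},\ \min\Big\{1,\frac\gamma{2n}\Big\}\Big\}\ge\frac{n^{3/2}}{4\sqrt{K+1}}.$$

*Proof.* We have $f_i(x)=x^2/2$, and $\nabla_\xi\ell_i=0$ on the support of $\mathcal P^0$. So Assumptions 2 and 3 hold with $L=\sigma=1$, and Lemma 5 (i) gives Assumption 4.

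Whatever the estimate of $A_i$, the adaptive gradient is $v_{i,k}=x_{i,k}-\sin\xi_{i,k}$. Since $\bar x_{k+1}=\bar x_k-\gamma\bar v_k$, the numbers $s_k:=\mathbf E\bar x_k^2$ satisfy

$$s_0=1,\qquad s_{k+1}=(1-\gamma)^2s_k+\gamma^2/n,\qquad\mathcal G_K=\frac{n^2}{K+1}\sum_ks_k.$$

For $0\le k\le1/(4\gamma)$ we have $s_k\ge1-2k\gamma\ge1/2$, which gives the first term of the maximum. Induction with $(1-\gamma)^2\ge1-2\gamma$ gives $s_k\ge\min\{1,\gamma/(2n)\}$, which gives the second. Finally, the geometric mean of $1/(8\gamma(K+1))$ and $\gamma/(2n)$ is $1/(4\sqrt{n(K+1)})\le1/2$. $\square$

This instance satisfies the hypotheses of [6, Theorem 4], so that theorem fails as stated. Its step size [6, (54)] is a minimum of three quantities and has order $K^{-2/3}$, for which Theorem 4 gives $\mathcal G_K=\Omega(K^{-1/3})$. The gap is in [6, (56)], where $4nF_0/(\gamma(K+1))$ is bounded as if $\gamma$ were the third quantity. Our proofs use no result of [6].

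## 5 Conclusion

For non-convex distributed SO-DD with unknown linear shifts, DSGTD-GF attains the rate $\mathcal O(\ln^2K/K)$, and no algorithm can improve on $\ln K/K$ in the worst case. The gain costs additional local computation and a factor of the dimension.

Several questions remain open. Our upper and lower bounds differ by a factor $\ln K$, and we do not claim optimal dependence on $n$, $d$, $m$ or $\rho$. We also do not know whether the rate holds under Assumptions 1–3 alone when all samples must be drawn near the iterates, or whether the logarithmic dependence on $\Lambda$ in Corollary 1 (ii) can be achieved in polynomial time.

## Appendix

### A Preliminary Results and Technical Lemmas

Lemma 3 is standard [13, 23], and Lemma 4 is a version of [21, Lemma 21]. We include their proofs.

**Lemma 3.** *(i) If more than half of the points of a list lie within distance $t$ of $\theta$, then the $\operatorname{med}$ of the list lies within $3t$ of $\theta$.*

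*(ii) Let $(\mathcal H_j)$ be a filtration, and let events $O_j\in\mathcal H_j$, $1\le j\le J$, satisfy $\mathbf P(O_j|\mathcal H_{j-1})\le p\le1$. For $q\in(0,1]$, the probability that at least $qJ$ of them occur is at most $2^Jp^{qJ}$.*

*Proof.* **Part (i).** Each point of the list within $t$ of $\theta$ has radius at most $2t$, and hence so does the $\operatorname{med}$. Two majorities intersect, so some point is within $2t$ of the $\operatorname{med}$ and within $t$ of $\theta$.

**Part (ii).** By successive conditioning, any given $\lceil qJ\rceil$ events all occur with probability at most $p^{qJ}$. There are at most $2^J$ such collections. $\square$

**Lemma 4.** *For every agent and every $k$, $\ \mathbf E\|\hat A_k-A\|^2\le12d(a^2+c_\zeta)/(k+12d)$.*

*Proof.* Put $t:=k+12d$ and $D:=\hat A_k-A$, and let $\zeta_k'$ be the noise in $q_k$. Before projection, the new error is

$$D\big(\mathbf I_d-\tfrac2tu_ku_k^\top\big)+\tfrac2t(\zeta_k'-\zeta_k)u_k^\top,$$

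and the projection does not increase its norm. The two terms are conditionally uncorrelated. Since $\mathbf E(u_ku_k^\top)^2=(d+2)\mathbf I_d$ and $4(d+2)\le t$,

$$\mathbf E\|\hat A_{k+1}-A\|^2\le\Big(1-\frac3t\Big)\mathbf E\|D\|^2+\frac{8dc_\zeta}{t^2}.$$

Let $c:=12d(a^2+c_\zeta)$. The bound $\mathbf E\|D\|^2\le c/t$ holds for $k=0$. If it holds for $k$, the right side above is at most $c(1/t-2/t^2)\le c/(t+1)$. $\square$

**Lemma 5.** *Assumption 4 holds if each agent satisfies one of the following conditions, for some $\Lambda_0>0$, $p\ge1$ and $\alpha_0\in(0,1]$.*

*(i) For all $x$, $\xi$ and $\|h\|\le1$,*

$$\|\nabla_{x,\xi}\ell_i(x;\xi+h)-\nabla_{x,\xi}\ell_i(x;\xi)\|\le\Lambda_0(1+\|x\|+\|\xi\|)^p\|h\|^{\alpha_0}.$$

*(ii) For all $h$, the total variation distance between the laws of $\zeta_i+h$ and $\zeta_i$ is at most $\Lambda_0\|h\|^{\alpha_0}$. This includes every nondegenerate Gaussian law.*

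*Proof.* Since $\omega_i\le1$, it suffices to consider $t\le1$.

**Part (i).** Test functions satisfy $|\varphi(y)-\varphi(y')|\le\min\{1,\|y-y'\|/\sigma\}\le(\|y-y'\|/\sigma)^{1/p}$. Therefore

$$\omega_i(R',t)\le(\Lambda_0/\sigma)^{1/p}\big(1+(1+a)R'+\sqrt{c_\zeta}\big)\,t^{\alpha_0/p}.$$

**Part (ii).** The map $\zeta\mapsto\varphi(\nabla_{x,\xi}\ell_i(x;A_ix+\zeta))$ takes values in $[0,1]$, so $\omega_i(R',t)\le\Lambda_0t^{\alpha_0}$. For a Gaussian law with covariance $\Sigma\succ0$, Pinsker's inequality bounds the total variation distance by $\frac12\|\Sigma^{-1/2}h\|$.

Taking the smallest exponent and the largest constant over the agents, and increasing the constant to at least $1$, gives Assumption 4. $\square$
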